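# An All-or-Nothing Limit on Long-Horizon Planning with Compressed Predictive States and Bounded-Size Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressed predictive state representation (CPSR) replaces a rank-$N$ model of a partially observable system with a linear filter of smaller dimension. The agent then plans by fitting trees to the state of that filter. Existing error bounds suggest that sparse systems with rapidly decaying spectra can be compressed to logarithmic dimension. We show that, for long-horizon planning with policies of bounded size, it may be impossible to save more than one dimension.

For every odd $N\ge25$ we give a 1-sparse system of rank $N$, with exponentially decaying spectrum, in which a filter of dimension $N-1$ earns the optimal return 1 at every horizon. With dimension at most $N-2$ and any fixed bound on policy size, the best achievable return tends to $1/N$, the value of a blind guess, as the horizon grows. This holds in exact arithmetic, uniformly over all time-invariant real operators. They may be singular or unstable, and may be chosen anew for each horizon. Any fixed number of such filters run in parallel does no better. The proof rests on a uniform theorem about the eigenvalues of matrix products. We do not obtain an explicit rate of convergence.

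## 1. Introduction

An agent in a partially observable system must summarize its past in order to act. Predictive state representations (PSRs) do so with a vector of probabilities of future events, updated by one linear operator per action-observation pair (Littman et al., 2002). An exact PSR has dimension at least the rank of the system, which can be very large.

### 1.1 From Exact to Compressed Models

Hamilton, Milani Fard and Pineau (2014) reduce this dimension by random projection. They bound the one-step error of the resulting CPSR in terms of the sparsity $k$ of the predictive states and the decay of their spectrum. Their analysis indicates that, for a system of rank $N$, dimension $O(k\ln N)$ should reduce the estimation error at the price of a controlled bias. They then plan by running fitted-$Q$ iteration with tree ensembles on the compressed states.

### 1.2 From Prediction Error to Return

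That analysis does not cover the return of the agent. It is natural to ask whether a planning guarantee could be added, perhaps with better projections or a better learning algorithm.

A lower bound on prediction error would not answer this question. The planner ignores the model's predictions and learns its own discontinuous function of the state, so a badly calibrated state may still support perfect decisions. Nor can one count information, since a two-dimensional filter can store the entire history.

### 1.3 An All-or-Nothing Lower Bound

We answer the question with a shell game, in which the agent watches $T$ random shuffles of $N$ cups and then looks for the ball. This system is as sparse as possible, and its spectrum decays exponentially.

Let $V_T(d,L)$ be the supremum of the expected return over all filters of dimension $d$ and all policies of size $L$. A tree ensemble with $S$ splits has size at most $S+1$. For odd $N\ge25$ and every fixed $L\ge N$, we prove that

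$$
\lim_{T\to\infty}V_T(d,L)=\begin{cases}1,& d\ge N-1,\\ 1/N,& d\le N-2.\end{cases}
$$

The threshold $N-1$ is familiar from the representation theory of the symmetric group. The difficulty is that compressed operators need not represent any finite group, even approximately. They may contract, expand or be singular, and the policy may depend on arbitrarily small features of the state. The closest earlier lower bounds assume finite precision, or compactness together with a continuous readout, and they rule out only error-free tracking (Section 6.2). We need neither assumption, and we rule out any persistent advantage over guessing.

Section 2 defines the agents and Section 3 the domain. Section 4 presents the main algebraic result, which Section 5 applies to planning.

## 2. Compressed Predictive Agents

### 2.1 Notation

Throughout, $N\ge25$ is odd and $\mathrm{Alt}(N)$ is the group of even permutations of $\mathbb Z_N$. The norm $\|\cdot\|$ is the Euclidean operator norm.

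Given two matrices or permutations $B_0,B_1$ and a binary word $w=o_1\cdots o_t$, we write $B_w=B_{o_t}\cdots B_{o_1}$ and $|w|=t$. The word $w^k$ is $w$ repeated $k$ times.

### 2.2 Filters and Policies

A *filter* of dimension $d$ consists of a vector $x_\emptyset\in\mathbb R^d$ and operators $C_0,C_1\in\mathbb R^{d\times d}$. Its state after observations $w$ is $x_w=C_wx_\emptyset$. When several filters run in parallel, $x_w$ is the concatenation of their states.

A *policy of size $L$* evaluates at most $L$ real polynomials, each of degree at most $L$, at $x_w$. It then draws an action from a distribution that depends arbitrarily on their signs in $\{-,0,+\}$. The coefficients are unrestricted.

This includes the agents of Hamilton et al. (2014). Their normalized state is $c_w=x_w/(c_\infty^\top x_w)$ for a fixed vector $c_\infty$. A split $[c_w]_i\le\theta$ is decided by the signs of $[x_w]_i-\theta c_\infty^\top x_w$ and $c_\infty^\top x_w$. The greedy policy of a tree ensemble with $S$ splits in total therefore has size at most $S+1$. An episode in which normalization divides by zero counts as a loss.

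### 2.3 Technical Foundations

We use two published results.

**Fact A** (Schur, 1911). For $N\ge8$, every nontrivial complex projective representation of $\mathrm{Alt}(N)$ has degree at least $N-1$.

**Fact B** (Rota and Strang, 1960; Bochi, 2003; constants from Breuillard, 2021, Lemma 1 and Theorem 5). Let $A_0,A_1\in\mathbb C^{r\times r}$ have joint spectral radius $\lambda=\lim_t\max_{|w|=t}\|A_w\|^{1/t}>0$.

1. After a common conjugation, $\|A_0\|,\|A_1\|\le2r\lambda$.
2. For some word $z$ with $1\le|z|\le2r^3$, the spectral radius of $A_z$ is at least $(2^{-8}r^{-5}\lambda)^{|z|}$.

We also use Hilbert's Nullstellensatz and three textbook facts:

- A finitely generated commutative ring modulo a maximal ideal is a finite field.
- A ring homomorphism into an algebraically closed field extends to any integral extension.
- (Kronecker) In a compact abelian group, $g'$ lies in the closure of $\{g^h:h\ge1\}$ if every continuous character that is trivial on $g$ is trivial on $g'$.

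## 3. A Sparse Domain

The hidden state is the position $s\in\mathbb Z_N$ of a ball, initially 0.

- The action *watch* draws a uniform observation $o\in\{0,1\}$ and moves the ball to $\pi_o(s)$. Here $\pi_0=\sigma$ is the rotation $s\mapsto s+1$, and $\pi_1$ exchanges 0 and 1. These two permutations generate the symmetric group.
- The action *pick $j$* yields the observation *win* and reward 1 if $s=j$, and the observation *lose* and reward 0 otherwise. It then resets the ball to 0.

An episode of horizon $T$ consists of $T$ watches followed by one pick. The history $h$ determines the position $s(h)$, so the optimal return is 1.

For $0\le j<N$, let $q_j$ be the test "watch $j$ times and see only rotations, then pick 0 and win". Its conditional probability is

$$
\mathbb P(q_j\mid h)=2^{-j}\,\mathbb I[s(h)=-j].
$$

Every position is reachable and there are $N$ hidden states. Hence the system has rank $N$, and $\mathcal Q=\{q_j\}$ is a minimal core set.

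The vectors $\mathcal P_{\mathcal Q,h}$ and $\mathcal P_{\mathcal Q,ao,h}$ of joint probabilities used by Hamilton et al. (2014) each have at most one nonzero entry. Under any distribution over histories, their second-moment matrices are diagonal, with $i$th largest eigenvalue at most $4^{1-i}$. The domain thus has both properties that their analysis identifies as favourable to compression.

## 4. Theoretical Analysis of the Compressed Operators

Call a matrix *$\eta$-positive* if each of its nonzero eigenvalues $\mu$ satisfies $|\arg\mu|\le\eta$. For small $\eta$, the powers of such a matrix can oscillate only slowly.

Since $N$ is odd, $\alpha_0=\sigma$ and $\alpha_1=(0\;1\;2)$ generate $\mathrm{Alt}(N)$. The next theorem finds a word that rotates the cups while hardly rotating the state of the filter.

**Theorem 1.** *Let $N\ge25$ be odd. For every $n\ge1$ and $\eta\in(0,1]$ there is an $\ell=\ell(N,n,\eta)$ with the following property. Let $B_0,B_1\in\mathbb C^{n\times n}$ be block diagonal with respect to a common partition into blocks of size at most $N-2$. Then there is a word $u$ with $|u|\le\ell$ such that $\alpha_u=\sigma$ and $B_u$ is $\eta$-positive.*

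The proof is in Appendices A.1 and A.2. For a single invertible pair, the word is found by reducing the matrices modulo a prime ideal. Compactness then bounds its length when the operators are bounded and well conditioned. Otherwise, some short product has a large gap between the moduli of its eigenvalues. We use this gap to split a block into smaller ones, and induct.

The restriction on block size is sharp. In the $(N-1)$-dimensional representation on vectors with zero sum, $\sigma$ has every nontrivial $N$th root of unity as an eigenvalue.

## 5. Planning with Compressed Models

### 5.1 The Lower Bound

**Theorem 2.** *Let $N\ge25$ be odd, let $m,L\ge1$ and let $\epsilon\in(0,1)$. There is a $T_0=T_0(N,m,L,\epsilon)$ such that the following holds in the domain of Section 3 at every horizon $T\ge T_0$. Every agent with $m$ filters of dimension at most $N-2$ and a policy of size $L$ has expected return at most $1/N+\epsilon$.*

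The proof is in Appendix A.3. A long random episode is likely to contain a stretch $u^kyu^{K-k}$, where $u$ comes from Theorem 1 and $y$ reverses the order of the cups. As $k$ varies, the ball cycles through all $N$ positions, while the policy changes its decision only a bounded number of times.

Theorem 2 has three consequences. First, $T_0$ does not depend on the operators or the policy, so no learning algorithm, sample size or choice of projection avoids the bound. Second, ensembles of a fixed number of compressed models do not help, even when their total dimension far exceeds $N$. Third, the normalized predictions of the model must fail as well.

**Corollary 3.** *Let $N\ge25$ be odd and $T\ge T_0(N,1,N^2,\epsilon)$. Suppose a CPSR of dimension at most $N-2$ predicts the probability of winning with each cup by a linear function of its normalized state. With probability at least $1-1/N-\epsilon$, either the state after $T$ watches is undefined or one of these predictions errs by at least $1/2$.*

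*Proof.* Picking the cup with the largest prediction is a policy of size at most $N^2$. It wins whenever all errors are below $1/2$. ∎

### 5.2 Sharpness

Neither the bound on dimension nor the bound on policy size can be dropped.

**Proposition 4.** *In the domain of Section 3, return 1 is achieved (i) at every horizon by a filter of dimension $N-1$ and a tree with $N-1$ splits, and (ii) at horizon $T$ by a filter of dimension 2 and a tree with $2^T-1$ splits.*

*Proof.* For (i), restrict the permutation matrices to the vectors with zero sum and start from $e_0-\mathbf 1/N$. The state is always $e_s-\mathbf 1/N$, where $s$ is the position of the ball. Choose $c_\infty$ orthogonal to none of these $N$ vectors. No two of them are proportional, so the normalized states are distinct and $N-1$ splits separate them.

For (ii), use the state $(\xi,1)$ with the update $\xi\mapsto2\xi+o$, which records the history in binary. ∎

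Theorem 2 and Proposition 4(i) give the limit stated in Section 1.3, since a uniform guess earns $1/N$.

## 6. Discussion

Sparsity and spectral decay cannot by themselves give a guarantee for compressed planning that holds at all horizons with a fixed policy size. In our domain, removing one dimension costs nothing, while removing two eventually costs the whole advantage over guessing.

This is consistent with the theorems of Hamilton et al. (2014). Those bound absolute errors in joint probabilities, which are already exponentially small for long histories.

### 6.1 Practical Concerns

The horizon $T_0$ comes from a compactness argument and a wait for a rare pattern, so our proof gives no useful numerical value for it. The theorem limits which guarantees are possible. It does not predict failure at the horizons used in experiments.

The domain also never reveals or resets its state during an episode, and our argument says nothing about systems that forget their past. Finally, the operators are fixed within an episode and applied exactly. Rounding, clipping, or decoding and re-encoding the state are nonlinear updates that lie outside the theorem.

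### 6.2 Related Work

Kulesza et al. (2014) show that low-rank spectral learning can incur large errors even when the discarded singular values are tiny. Their examples concern the predictions of one algorithm, whereas Theorem 2 concerns the return of all models of a given dimension. Moore and Russell (2015) limit the quality of low-dimensional approximate representations of finite groups, for operators that are unitary or unitary in expectation.

The closest results concern state tracking by linear recurrent networks.

- Grazzi et al. (2025) show that, at finite precision, modular counting needs eigenvalues off the positive real axis. Appendix A.3 uses the same principle, but without a precision assumption.
- Shakerinava et al. (2026) determine which groups diagonal models can track at finite precision.
- Shikder et al. (2026) show that a tracked group is a quotient of the closed group generated by the transitions. They assume that the products lie in a compact set of invertible elements, and that a continuous readout is correct on every word.
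- Sarkar et al. (2026) study nonlinear readouts of finite sets of latent states. They note that, without finiteness, an unrestricted readout can decode the entire word, as in Proposition 4(ii).

The first three works also treat multi-layer models, which we do not. For a single layer of filters, Theorem 2 removes the assumptions of precision, compactness and continuity, applies to random inputs, and is uniform over models.

Several ingredients of the proof are borrowed. Lemma 5 is a special case of a theorem of Feit and Tits (1978), proved here for completeness. Lemmas 6 and 7 adapt the congruence argument behind Selberg's lemma (Selberg, 1960). Finding a short word with a spectral gap and then moving other elements into general position is a strategy of Eskin et al. (2005) and Breuillard and Gelander (2008). The zero count in Appendix A.3 is the generalized Rolle argument of Pólya (1922).

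### 6.3 Future Directions

Theorem 2 shows that the policy size needed to beat guessing by a fixed margin tends to infinity with $T$, and Proposition 4 shows that size $2^T$ is enough. The true growth rate is open. We also do not know whether the theorem holds for operators that vary with time.

## Appendix A.

### A.1 Preliminary Lemmas

**Lemma 5.** *Let $F$ be a field of characteristic $p>N$ and let $r\le N-2$. No finite subgroup of $GL_r(F)$ maps onto $\mathrm{Alt}(N)$.*

*Proof.* We may assume that $F$ is algebraically closed. Take a counterexample $\Gamma$ with $r$ minimal and then $|\Gamma|$ minimal, and let $K$ be the kernel of the map. No proper subgroup of $\Gamma$ maps onto $\mathrm{Alt}(N)$. Hence $\Gamma$ is perfect, and $K$ lies in the Frattini subgroup and is nilpotent. Since $\mathrm{Alt}(N)$ is simple, every proper normal subgroup of $\Gamma$ lies in $K$. Therefore

$$
\text{every nontrivial quotient of }\Gamma\text{ maps onto }\mathrm{Alt}(N).\tag{1}
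$$

Being perfect, $\Gamma$ acts nontrivially on some composition factor of $F^r$. By (1) and the minimality of $r$, it is irreducible. It thus has no nontrivial normal $p$-subgroup, so $p$ divides neither $|K|$ nor $|\Gamma|$.

An abelian normal subgroup has at most $r$ common eigenspaces, which $\Gamma$ permutes. As $r!<N!/2$, this action is trivial by (1). Every abelian normal subgroup therefore consists of scalars.

Let $Z\le K$ be the group of scalars in $\Gamma$, and suppose that $K\ne Z$. Choose a minimal normal subgroup $R/Z$ of $\Gamma/Z$ inside $K/Z$. It is elementary abelian, of order $q^b$ say, and the centre of $R$ is $Z$. Conjugation by $R$ multiplies each $x\in R$ by a character, and different cosets of $Z$ give different characters. Coset representatives are thus linearly independent matrices, so $q^b\le r^2$.

It follows that $\Gamma$ acts on $R/Z$ through a group of order at most

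$$
q^{b^2}\le r^{4\log_2r}<N!/2 .
$$

For the last inequality, take $r=N-2$. At $N=25$ the binary logarithms of the two sides are below 82 and above 82. Each increment of $N$ adds less than 3 to the first and more than 4 to the second.

By (1), the action on $R/Z$ is trivial. For $x\in R$, the map $g\mapsto gxg^{-1}x^{-1}$ is then a homomorphism from $\Gamma$ to $Z$, and it is trivial because $\Gamma$ is perfect. So $R$ is central, a contradiction.

Hence $K=Z$. Since $p\nmid|\Gamma|$, the group $\Gamma$ also has a complex irreducible representation of degree $r>1$. This gives a nontrivial projective representation of $\Gamma/Z\cong\mathrm{Alt}(N)$, contradicting Fact A. ∎

Call a pair $B_0,B_1$ *admissible* if both matrices are invertible and block diagonal, with common blocks of size at most $N-2$.

**Lemma 6.** *Let $B_0,B_1$ be admissible, and let $\mathcal R\subset\mathbb C$ be a finitely generated ring containing the entries of $B_0^{\pm1},B_1^{\pm1}$. There is a homomorphism $\varphi$ from $\mathcal R$ to a finite field $F$ of characteristic greater than $N$ with the following property. For every $\tau\in\mathrm{Alt}(N)$, some word $w$ satisfies $\alpha_w=\tau$ and $\varphi(B_w)=I$.*

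*Proof.* Let $\varphi$ be reduction modulo a maximal ideal of $\mathcal R[1/N!]$. The pairs $(\varphi(B_w),\alpha_w)$ form a finite group $\Gamma_0$. Let $\Gamma_i$ be the normal subgroup on which the first $i$ blocks equal the identity. Its image in $\mathrm{Alt}(N)$ is either trivial or everything.

If $\Gamma_{i-1}$ had full image and $\Gamma_i$ trivial image, then $\Gamma_{i-1}/\Gamma_i$ would map onto $\mathrm{Alt}(N)$. This quotient embeds in the general linear group of the $i$th block, contradicting Lemma 5. So every $\Gamma_i$ has full image, including the last. ∎

**Lemma 7.** *For every admissible pair and every $\eta>0$, there is a word $u$ with $\alpha_u=\sigma$ such that all eigenvalues $\mu$ of $B_u$ satisfy $|\arg\mu|<\eta$.*

*Proof.* Apply Lemma 6 to the pair $B_o\oplus\overline{B_o}$ with $\tau=\sigma$, obtaining $\varphi$ and $w$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $B_w$. The ring $\mathcal R'=\mathcal R[\mu_1,\bar\mu_1,\dots,\mu_n,\bar\mu_n]$ is integral over $\mathcal R$, so $\varphi$ extends to a homomorphism $\mathcal R'\to\overline F$.

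Each $\mu_i$ and $\bar\mu_i$ is a unit of $\mathcal R'$, because their product is the determinant of a matrix invertible over $\mathcal R$. The characteristic polynomial of that matrix reduces to $(x-1)^{2n}$, so $\varphi(\mu_i)=\varphi(\bar\mu_i)=1$.

Put $\omega_i=\mu_i/|\mu_i|$. Suppose that $\zeta=\prod_i\omega_i^{k_i}$, with integers $k_i$, satisfies $\zeta^N=1$. Then $\xi=\zeta^2=\prod_i(\mu_i/\bar\mu_i)^{k_i}$ lies in $\mathcal R'$ and $\varphi(\xi)=1$. If $\xi\ne1$, applying $\varphi$ to $1+\xi+\dots+\xi^{N-1}=0$ gives $N=0$ in $F$, which is false. So $\zeta^2=1$, and $\zeta=1$ because $N$ is odd.

Consequently, every character of $(S^1)^n\times\mathbb Z_N$ that is trivial on $(\omega_1,\dots,\omega_n;1)$ is trivial on the factor $\mathbb Z_N$. By Kronecker's theorem there is a positive $h\equiv1\pmod N$ with $|\arg\omega_i^h|<\eta$ for all $i$. Take $u=w^h$. ∎

**Lemma 8.** *There are a finite set of words $\mathcal W$ and a constant $\kappa$, depending only on $N$, with the following property. Let $r\le N-2$, let $A_0,A_1\in GL_r(\mathbb C)$, and let $U$ be upper triangular with unit diagonal. Suppose that $X\ge2$ bounds $\|A_0^{\pm1}\|$, $\|A_1^{\pm1}\|$ and $\|U\|$. Then for every $\tau\in\mathrm{Alt}(N)$ there is a $w\in\mathcal W$ with $\alpha_w=\tau$ such that all leading principal minors of $UA_w$ have modulus at least $X^{-\kappa}$.*

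*Proof.* There are finitely many choices of $r$ and $\tau$, so fix both. Let $f_w$ be the product of the leading principal minors of $UA_w$. This is a regular function on the affine variety of all triples $(A_0,A_1,U)$.

Given any triple, apply Lemma 6 with a ring that also contains the entries of $U$. The resulting word has $\alpha_w=\tau$ and $\varphi(f_w)=1$, so $f_w\neq0$. Thus the functions $f_w$ with $\alpha_w=\tau$ have no common zero.

By the Nullstellensatz, $1=\sum_wg_wf_w$ for finitely many such words, where the $g_w$ are fixed polynomials in the entries of $A_0^{\pm1},A_1^{\pm1}$ and $U$. Hence some $|f_w|$ is at least $X^{-O(1)}$. Each factor of $f_w$ has modulus at most $X^{O(1)}$, so each has modulus at least $X^{-O(1)}$. ∎

**Lemma 9.** *For every $\ell\ge1$ and $\eta\in(0,1]$ there is a $\kappa_1=\kappa_1(N,\ell,\eta)\ge1$ with the following property. Let $r\le N$, $H\ge2$ and $G\ge H^{\kappa_1}$. Assume that:*

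- *$\Delta=\mathrm{diag}(t_1,\dots,t_r)$ has positive entries, and each ratio $t_a/t_{a+1}$ equals 1 or is at least $G$;*
- *$W_0,W_1\in\mathbb C^{r\times r}$ have norm at most $H$, and all their leading principal minors have modulus at least $1/H$.*

*Using the runs of equal $t_a$ as blocks, factor $W_o=W_o^-D_oW_o^+$. Here $D_o$ is block diagonal, and $W_o^-$ and $W_o^+$ are block lower and upper triangular with identity diagonal blocks. Put $Y_o=\Delta W_o$ and $Y'_o=\Delta D_o$. If $1\le|u|\le\ell$ and $Y'_u$ is $(\eta/2)$-positive, then $Y_u$ is $\eta$-positive.*

*Proof.* Implied constants depend only on $N$ and $\ell$. The blocks of $D_o$ are Schur complements. The entries of these blocks and of their inverses are, up to sign, minors of $W_o$ divided by leading principal minors. Hence $\|D_o^{\pm1}\|\le H^{O(1)}$.

For $1\le q\le r$, the $q$th exterior power of $\Delta$ can be written as

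$$
\wedge^q\Delta=t_1\cdots t_q\,(P+E),\qquad\|E\|\le1/G,
$$

where $P$ is the coordinate projection onto those $q$-element index sets on which the product of the $t_a$ is largest. Each such set consists of some initial blocks and part of the next block.

Left multiplication by $W_o^-$ adds to each row a combination of rows from earlier blocks. It therefore preserves the minors whose rows form such a set. The same holds for right multiplication by $W_o^+$ and columns. Thus

$$
P(\wedge^qW_o)P=P(\wedge^qD_o)P .
$$

Let $j=|u|$, and expand the traces of $\wedge^qY_u$ and $\wedge^qY'_u$. The terms without $E$ agree, by the last identity and cyclicity of the trace. So

$$
\bigl|\operatorname{tr}\wedge^qY_u-\operatorname{tr}\wedge^qY'_u\bigr|\le(t_1\cdots t_q)^j\,H^{O(1)}/G.\tag{2}
$$

Up to sign, these traces are the coefficients of the two characteristic polynomials. Number the eigenvalues $\nu_a$ of $Y'_u$ by blocks, so that $|\nu_a|\ge t_a^jH^{-O(1)}$. If $\mu$ is an eigenvalue of $Y_u$, then (2) gives

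$$
\prod_a|\mu-\nu_a|\le\frac{H^{O(1)}}G\sum_{q=1}^r(t_1\cdots t_q)^j|\mu|^{r-q}\le\frac{H^{O(1)}}G\prod_a\bigl(|\mu|+t_a^j\bigr).
$$

Suppose that $|\arg\mu|>\eta$. Then $\mu$ makes an angle of more than $\eta/2$ with each $\nu_a$, so

$$
|\mu-\nu_a|\ge\sin(\eta/4)\,(|\mu|+|\nu_a|)\ge\sin(\eta/4)\,H^{-O(1)}\bigl(|\mu|+t_a^j\bigr).
$$

Together these bounds give $G\le H^{O(1)}\sin(\eta/4)^{-N}$. Since $H\ge2$, this is false for large enough $\kappa_1$. ∎

### A.2 Proof of Theorem 1

It suffices to treat admissible pairs. Indeed, any pair in the theorem is a limit of admissible pairs $B_o+\delta I$. There are finitely many words of length at most $\ell$, so one word works along a subsequence. It also works in the limit, by continuity of eigenvalues.

Fix $n$. We use downward induction on the number of blocks, for all $\eta$ at once. Fix a partition, and let $\ell'$ be a length bound that is valid at accuracy $\eta/2$ for all partitions with more blocks. If there are none, put $\ell'=1$.

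**Normalization.** The arguments of the eigenvalues of $B_u$ are unchanged if a block of $B_0$ or $B_1$ is multiplied by a positive number. They are also unchanged if corresponding blocks are conjugated by the same matrix. So assume that every block has determinant of modulus 1.

Let $\lambda\ge1$ be the largest joint spectral radius of a pair of corresponding blocks. By Fact B we may assume $\|B_o\|\le2N\lambda$. The determinant condition then gives $\|B_o^{-1}\|\le(2N\lambda)^N$.

**Bounded operators.** For any constant $\lambda_0$, the normalized pairs with $\lambda\le\lambda_0$ lie in a compact set of admissible pairs. For a fixed word, the conclusion of Lemma 7 is an open condition on the pair. Finitely many words therefore cover this set.

If all blocks have size 1, then $\lambda=1$, so this starts the induction. It remains to treat $\lambda>\lambda_0$, for a constant $\lambda_0\ge2$ chosen below.

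**Finding a gap.** Let $A_0,A_1$ be blocks with joint spectral radius $\lambda$, and let $r\ge2$ be their size. For large $\lambda_0$, Fact B gives a word $z$ with $|z|\le2N^3$ such that $Z=A_z$ has spectral radius at least $\lambda^{1/2}$. After a unitary conjugation of the block, $Z$ is upper triangular with diagonal entries satisfying $|z_1|\ge\dots\ge|z_r|$.

Since $|\det Z|=1$, we have $|z_r|\le1$. The largest of the $r-1$ gaps $\ln|z_a/z_{a+1}|$, call it $g_*$, is therefore at least $\ln\lambda/(2N)$.

Let $\kappa_1=\kappa_1(N,\ell',\eta)$ be the constant of Lemma 9, and put $b=2N\kappa_1$. One of the $r$ disjoint intervals $(g_*b^{-i-1},g_*b^{-i})$, for $0\le i<r$, contains no gap. Let $g$ be its upper endpoint. Then

$$
g\ge\frac{\ln\lambda}{2Nb^N},\tag{3}
$$

and every gap is either at least $g$ or at most $g/b$. Cut $1,\dots,r$ into runs at the gaps that are at least $g$. There are at least two runs.

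**General position.** Let $M$ be a positive multiple of $N!$, and assume $\lambda\ge M+1$. Write $Z^M=\mathrm{diag}(z_a^M)\,U$, where $U$ is upper triangular with unit diagonal.

An entry in row $a$ of $Z^M$ is a sum over at most $(M+1)^r$ nondecreasing paths of indices starting at $a$. Each path has fewer than $r$ off-diagonal steps, and its diagonal steps have modulus at most $|z_a|$. Hence

$$
\|U\|\le r(M+1)^r\bigl(\|Z\|\,\|Z^{-1}\|\bigr)^r\le\lambda^{O(1)},
$$

with an exponent that depends only on $N$.

By Lemma 8, there are words $w_0,w_1\in\mathcal W$ with $\alpha_{w_o}=\alpha_o$, and a constant $\kappa_2\ge1$, such that $UA_{w_o}$ has norm at most $\lambda^{\kappa_2}$ and leading principal minors of modulus at least $\lambda^{-\kappa_2}$. The constant $\kappa_2$ depends only on $N$, and in particular not on $M$. We can therefore fix

$$
M\ge4Nb^N\kappa_1\kappa_2,\tag{4}
$$

and then take $\lambda_0\ge M+1$.

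**Splitting the block.** Define the words $v_o=w_oz^M$. They have bounded length, and $\alpha_{v_o}=\alpha_o$ because $N!$ divides $M$.

Let $t_a$ be the smallest value of $|z_{a'}|^M$ over the indices $a'$ in the run containing $a$. Put $\Delta=\mathrm{diag}(t_a)$. Then

$$
A_{v_o}=Z^MA_{w_o}=\Delta W_o,\qquad W_o=\mathrm{diag}(z_a^M/t_a)\,UA_{w_o}.
$$

The numbers $|z_a^M/t_a|$ lie between 1 and $e^{MNg/b}$. So $\Delta$, $W_0$ and $W_1$ satisfy the two assumptions of Lemma 9 with

$$
G=e^{Mg},\qquad H=e^{MNg/b}\lambda^{\kappa_2}.
$$

By (3) and (4), we also have $H^{\kappa_1}=e^{Mg/2}\lambda^{\kappa_1\kappa_2}\le G$.

Form $B'_o$ from $B_{v_o}$ by replacing the block $\Delta W_o$ with $\Delta D_o$. This pair is admissible and has more blocks. By induction, there is a word $u'$ with $|u'|\le\ell'$ such that $\alpha_{u'}=\sigma$ and $B'_{u'}$ is $(\eta/2)$-positive.

Let $u$ be obtained from $u'$ by substituting $v_o$ for each letter $o$. Its length is bounded in terms of $N$, $n$ and $\eta$, and $\alpha_u=\sigma$. The chosen block of $B_u$ is $\eta$-positive by Lemma 9, and the other blocks equal those of $B'_{u'}$. This completes the induction. ∎

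### A.3 Proof of Theorem 2

Pad the filters with zeros and combine them into a block diagonal pair $C_0,C_1$ of size $n=m(N-2)$. Set

$$
R=2nL(n^2+1)^L,\qquad J=\lceil8RL/\epsilon\rceil,\qquad K=J+2n,\qquad\eta=\frac1{2LK}.
$$

Fix observation words $a_0,a_1$ and $y$ with $\pi_{a_o}=\alpha_o$ and $\pi_y(s)=-s$. Apply Theorem 1 to $B_o=C_{a_o}$, and substitute $a_o$ for each letter $o$ of the resulting word. This gives an observation word $u$ such that $\pi_u=\sigma$ and $C_u$ is $\eta$-positive.

The words

$$
u^k\,y\,u^{K-k},\qquad k\in\mathcal K=\{n,\dots,n+J-1\},\tag{5}
$$

all have the same length $\Lambda$. This length is at most some $\Lambda_0$ that depends only on $N,m,L$ and $\epsilon$.

**One stretch.** Fix arbitrary words $p$ and $q$, and suppose that the observations are $p\,u^kyu^{K-k}q$ with $k$ uniform on $\mathcal K$. We claim that the expected return is at most $1/N+\epsilon/2$.

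The final position of the ball is $\pi_q(K-2k-\pi_p(0))$. Since $N$ is odd, any $N$ consecutive values of $k$ give each position exactly once. The final state is

$$
x(k)=C_q\,C_u^{K-k}\,C_y\,C_u^k\,C_p\,x_\emptyset .
$$

Both exponents are at least $n$, so the nilpotent Jordan blocks of $C_u$ contribute nothing. Each coordinate of $x(k)$ is thus a linear combination of terms $k^i(\mu/\mu')^k$, where $i\le2n-2$ and $\mu,\mu'$ are nonzero eigenvalues of $C_u$.

Consequently, each polynomial of the policy, evaluated at $x(k)$, agrees on $\mathcal K$ with a function

$$
f(t)=\operatorname{Re}\sum_\zeta p_\zeta(t)\,e^{\zeta t}.
$$

The sum has at most $(n^2+1)^L$ terms, each $p_\zeta$ is a polynomial of degree less than $2nL$, and $|\operatorname{Im}\zeta|\le2L\eta=1/K$.

Write $\partial=d/dt$. The function $f$ is annihilated by a product of at most $R$ operators $(\partial-a)^2+b^2$ with $a,b$ real and $|b|\le1/K$. On $[0,K]$ we have $|bt|\le1$, so each of these factors as

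$$
(\partial-a)^2+b^2=(\partial-a-b\tan bt)\,(\partial-a+b\tan bt).
$$

Suppose that $f$ is not identically zero, and apply the first-order factors to it one at a time. The last nonzero function obtained solves a homogeneous first-order linear equation, so it has no zeros. Each factor has the form $\partial-\gamma=e^{\int\gamma}\,\partial\,e^{-\int\gamma}$, so by Rolle's theorem it lowers the number of distinct zeros by at most one. Hence $f$ has fewer than $2R$ zeros in $[0,K]$.

The zeros arising from all the polynomials of the policy therefore cut $[0,K]$ into at most $4RL$ points and intervals, on each of which every sign is constant. On such a piece the policy uses a single distribution over cups. If the piece contains $j$ elements of $\mathcal K$, then each cup is correct for at most $j/N+1$ of them. The expected return is thus at most

$$
\frac1N+\frac{4RL}J\le\frac1N+\frac\epsilon2,
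$$

which proves the claim.

**A random episode.** Let $\nu$ be the distribution of the word (5) when $k$ is uniform on $\mathcal K$. The uniform distribution on $\{0,1\}^\Lambda$ is pointwise at least $2^{-\Lambda}\nu$. It can therefore be written as $2^{-\Lambda}\nu+(1-2^{-\Lambda})\nu'$ for some distribution $\nu'$.

Divide the $T$ observations into $\lfloor T/\Lambda\rfloor$ stretches of length $\Lambda$ and a remainder. Generate them by marking each stretch independently with probability $2^{-\Lambda}$, drawing marked stretches from $\nu$ and the others from $\nu'$. If

$$
T\ge T_0:=\Lambda_0\bigl\lceil2^{\Lambda_0}\ln(2/\epsilon)\bigr\rceil,
$$

then the probability that no stretch is marked is at most $\epsilon/2$.

Otherwise, condition on the marks and on all observations outside the first marked stretch. The claim bounds the conditional expected return by $1/N+\epsilon/2$. The overall expected return is therefore at most $1/N+\epsilon$. ∎

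## References

J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications*, 368, 2003.

E. Breuillard. On the joint spectral radius. arXiv:2103.09089, 2021.

E. Breuillard and T. Gelander. Uniform independence in linear groups. *Inventiones Mathematicae*, 173, 2008.

A. Eskin, S. Mozes and H. Oh. On uniform exponential growth for linear groups. *Inventiones Mathematicae*, 160, 2005.

W. Feit and J. Tits. Projective representations of minimum degree of group extensions. *Canadian Journal of Mathematics*, 30, 1978.

R. Grazzi, J. Siems, A. Zela, J. Franke, F. Hutter and M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. In *ICLR*, 2025.

W. Hamilton, M. Milani Fard and J. Pineau. Efficient learning and planning with compressed predictive states. *Journal of Machine Learning Research*, 15, 2014. arXiv:1312.0286.

A. Kulesza, N. R. Rao and S. Singh. Low-rank spectral learning. In *AISTATS*, 2014.

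M. Littman, R. Sutton and S. Singh. Predictive representations of state. In *Advances in Neural Information Processing Systems 14*, 2002.

C. Moore and A. Russell. Approximate representations, approximate homomorphisms, and low-dimensional embeddings of groups. *SIAM Journal on Discrete Mathematics*, 29, 2015.

G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society*, 24, 1922.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 1960.

A. Sarkar, A. Mukherjee and M. Sato. Relational composition as parallel transport: what per-entity frames force in attention. arXiv:2610.34945, 2026.

I. Schur. Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen. *Journal für die reine und angewandte Mathematik*, 139, 1911.

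A. Selberg. On discontinuous groups in higher-dimensional symmetric spaces. In *Contributions to Function Theory*, Tata Institute, 1960.

M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

A. N. Shikder, R. Dey, J. Mináč and L. E. Muller. Symmetry in time: a representation theory of linear recurrent memory. arXiv:2611.17162, 2026.
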